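\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\newtheorem{thm}{Theorem}
\newtheorem{defi}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{prop}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}

\title{Least Squares from Noisy Products:\\ Freedom from the Condition Number Costs\\ Nearly Quadratic Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Momentum methods solve a $d$-dimensional least squares problem while storing a few vectors, but their iteration count grows with the condition number. Newton's method needs about $d$ matrix-vector products for any condition number, but it stores a $d\times d$ matrix. We prove that no method has both advantages when the products carry Gaussian noise of inverse polynomial size. We consider all matrices whose singular values dominate those of the noise. On this class we give a method that uses $O(d^{1+\gamma})$ products, for any $\gamma>0$, and $\tilde O(d^2)$ bits. We then show that every randomized, ad\-ap\-tive method with $S\ge d$ bits of memory needs $\tilde\Omega\big(d\,(d^2/S)^{1/6}\big)$ products. Hence a nearly linear number of products is achievable only with nearly quadratic memory.
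\end{abstract}

\section{Introduction}
Iterative methods for minimizing $\frac12\|y-Xw\|^2$ over $w\in\R^d$ access the data through products with $X$ and $X^T$. Two bounds on the number of products are classical. Momentum methods need about $\sqrt\kappa$, where $\kappa$ is the condition number of the Hessian. Newton's method needs $d$, since it can read $X$ column by column.

Liu and Belkin~\cite{LB} pointed out that $\kappa$ is often enormous in learning problems, so that the accelerated rate may lose to Newton's method. They showed that momentum methods with a freely chosen parameter still converge exponentially in each eigen-space. The rates, however, degenerate at the bottom of the spectrum. This leaves a basic question: can a method that is light in memory have a \emph{complexity} free of the condition number, comparable to that of Newton's method?

With exact real arithmetic, conjugate gradients is such a method. Its finite termination is lost under small errors~\cite{Greenbaum}, and the usual remedy, reorthogonalization, stores $d$ vectors. Musco, Musco and Sidford~\cite{MMS} proved a degree lower bound for the polynomials that govern its finite precision behavior. That result does not constrain other algorithms.

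Lower bounds for arbitrary algorithms with bounded memory are known in two neighboring settings. The first is convex optimization with a first-order oracle, following a question of Woodworth and Srebro~\cite{WS}. Marsden, Sharan, Sidford and Valiant~\cite{MSSV} gave the first superlinear query bound, and it was strengthened in~\cite{BZJ,CP,MNS}. These proofs use non-quadratic functions that conceal information until the right points are queried. A quadratic conceals nothing in this way, since any $d$ independent exact products determine it.

The second setting is regression from a stream of random examples. For isotropic Gaussian data, bounded memory is known to force a dependence on the target accuracy~\cite{SSV,OAI}. Sharan, Sidford and Valiant~\cite{SSV} conjectured that it also forces a dependence on the condition number. In that setting the algorithm has no control over what it sees.

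In this paper, the objective is quadratic and the algorithm chooses its queries. Each product is returned with a small Gaussian error. We work with a class of matrices on which this noise essentially preserves both classical bounds, $\sqrt\kappa$ and $d$. We then prove that the second bound cannot be attained without nearly quadratic memory.\\

\noindent{\bf Our Contribution.}
\begin{itemize}
\item We prove that every algorithm with $d^{2-\delta}$ bits of memory, $0<\delta\le1$, needs $d^{1+\delta/6}/\log^5d$ noisy products to reach constant relative accuracy (Theorem~\ref{thm:lower}). The condition number is polynomial in $d$. We make no span assumption and place no limit on computation. To our knowledge, this is the first superlinear memory-query lower bound for linear systems that allows arbitrary adaptive products with $X$ and $X^T$.

\item We give a parametrized method for the same class (Theorem~\ref{thm:upper}). One choice of its parameter uses nearly linear memory and $O(\kappa^{(1+\gamma)/2})$ products. Another uses $\tilde O(d^2)$ bits and $O(d^{1+\gamma})$ products, independently of $\kappa$. Together, the two theorems show that the memory exponent needed for a nearly linear number of products is exactly $2$.
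\end{itemize}

\noindent{\bf Organization.} Section~\ref{sec:prelim} defines the model. Section~\ref{sec:upper} presents the parametrized method. Section~\ref{sec:lower} states the lower bound and constructs the hard instance, and Section~\ref{sec:analysis} analyzes it. All proofs are in the Appendix.

\section{Preliminaries and Notations}\label{sec:prelim}
Let $X\in\R^{d\times d}$ be invertible, let $y\ne0$, and let $w^*=X^{-1}y$ be the minimizer of $\frac12\|y-Xw\|^2$. Singular values are listed in \emph{increasing} order, $s_1\le s_2\le\cdots$. We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $P_E$ for the orthogonal projector onto $E$. A \emph{Gaussian} vector or matrix has independent $N(0,1)$ entries. The letters $c,C$ denote positive constants. The notation $O_P(1)$ denotes a quantity that is bounded in probability as $d\to\infty$.

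\begin{defi}[Noisy Product]
A query is a vector $v$ with $\|v\|\le1$. At noise level $u>0$, its answer is
\[
(Xv+uz,\ X^Tv+uz'),
\]
where $z,z'$ are fresh Gaussian vectors.
\end{defi}

\begin{defi}[Algorithm with $S$ Bits]
The algorithm is in one of $2^S$ states between queries. Its next query, and its final output, are functions of the state. Its next state is a function of the state and the answer. These functions are arbitrary measurable maps, and may also depend on the time, on $y$, and on an unlimited random seed.
\end{defi}

\begin{defi}[The Class $\mathcal X_u$]
Put $\mu=u/\sqrt d$. The class $\mathcal X_u$ consists of all $X\in\R^{d\times d}$ with
\[
\|X\|\le1\qquad\text{and}\qquad s_i(X)\ge i\mu\quad(1\le i\le d).
\]
We write $\kappa=\mu^{-2}$ for the resulting bound on the condition number of $X^TX$.
\end{defi}

\begin{remark}
If $Z$ is a $d\times d$ Gaussian matrix, then $s_i(uZ)$ has order $i\mu$~\cite{Szarek}. Up to constants, the class therefore asks that $X$ be no closer to singular than a matrix of pure noise. Note that $u$ may exceed $s_1(X)$, so reading each column once and inverting is not enough.
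\end{remark}

We use the following standard facts.

\begin{prop}\label{prop:facts}\leavevmode
\begin{enumerate}
\item[(a)] \cite{DS} If $Z$ is $a\times b$ Gaussian with $a\ge b$, then with probability at least $1-2e^{-t^2/2}$ all its singular values are within $\sqrt b+t$ of $\sqrt a$.
\item[(b)] \cite{Szarek} If $Z$ is $p\times p$ Gaussian, then $\max_i\, i/(\sqrt p\,s_i(Z))$ is bounded in probability, uniformly in $p$.
\item[(c)] \cite{Meckes} If $h$ is $1$-Lipschitz on $SO(k)$ for the Frobenius norm, then $\Pr(h\ge\E h+t)\le Ce^{-ckt^2}$ under Haar measure.
\item[(d)] For $\xi<1$, the $d\times d$ matrices of rank at most $k$ and norm at most $d$ have a $\xi$-net, in operator norm, of size $\exp(Cdk\log(d/\xi))$. This follows by rounding the two factors of a rank factorization.
\end{enumerate}
\end{prop}

\section{A Parametrized Method}\label{sec:upper}
Define the skew-symmetric matrix $J$ and its resolvent by
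\[
J=\begin{pmatrix}0&-X^T\\X&0\end{pmatrix},\qquad R_\lambda=(\lambda I+J)^{-1}.
\]
Then $R_0(0,y)=(w^*,0)$. An \emph{$\epsilon$-solver at $\lambda$} is a procedure that maps any $r$ to a vector $x$ with $\|x-R_\lambda r\|\le\epsilon\|R_\lambda r\|$. Fix a large integer $b$. The method alternates two constructions, each started at $x=0$.\\

\noindent{\bf Refinement.} A $\frac14$-solver at $\lambda$ gives a more accurate solver at $\lambda$, by iterating
\begin{equation}\label{eq:refine}
x\leftarrow x+\mathrm{Solve}\big(r-\lambda x-\widehat{Jx}\big).
\end{equation}
Here $\widehat{Jx}$ is an average of noisy products.\\

\noindent{\bf Descent.} An accurate solver at $\lambda$ gives a $\frac14$-solver at $\lambda/b$, by iterating
\begin{equation}\label{eq:descent}
x\leftarrow\mathrm{Solve}\big(r+(1-1/b)\lambda x\big).
\end{equation}

These are classical iterative refinement and proximal point steps. A related recursion over scales appears in~\cite{Kelner}. The parameter is the level $\lambda_0$ at which the recursion starts. If $\lambda_0=4$, the first solver is trivial. If $\lambda_0=12u\sqrt d$, the first solver comes from a stored noisy copy of $X$.

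\begin{thm}[Upper bounds]\label{thm:upper}
Fix $\gamma,\epsilon\in(0,1)$. For every $u>0$ there are algorithms that, for all $X\in\mathcal X_u$ and all $y$, return $\hat w$ with $\|\hat w-w^*\|\le\epsilon\|w^*\|$ with probability at least $0.99$, using
\begin{enumerate}
\item[(a)] $O(d^{1+\gamma})$ queries and $O(d^2\log\kappa)$ bits; or
\item[(b)] $O(\kappa^{(1+\gamma)/2})$ queries and $O(d\log^2\kappa)$ bits.
\end{enumerate}
The constants depend only on $\gamma$ and $\epsilon$.
\end{thm}

\section{The Memory Lower Bound}\label{sec:lower}
Our main result says that the memory in Theorem~\ref{thm:upper}(a) is necessary.

\begin{thm}[Memory-query tradeoff]\label{thm:lower}
Let $u=d^{-50}$ and $d\le S\le d^2/\log^{30}d$. For large $d$ there is a distribution on pairs $(X,y)$, with $X\in\mathcal X_u$, that has the following property. Every algorithm with $S$ bits that makes at most
\[
\frac{d}{\log^5d}\left(\frac{d^2}{S}\right)^{1/6}
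\]
queries satisfies $\Pr\big(\|\hat w-w^*\|\le\frac12\|w^*\|\big)=o(1)$, uniformly in $S$ and in the algorithm. This holds even if $\hat w$ may be computed from the complete list of queries and answers.
\end{thm}

In particular, $d^{1+o(1)}$ queries require $d^{2-o(1)}$ bits. A method that keeps polylogarithmically many vectors, at polylogarithmic precision, needs $\tilde\Omega(d^{7/6})$ queries. This covers finite precision momentum, conjugate gradient and limited-memory quasi-Newton methods, with any rule for their parameters.

\begin{remark}[Scope]
The noise is essential to the proof, and the theorem says nothing about exact products. The hard matrices are not symmetric positive definite, so the theorem also does not cover direct noisy access to a positive definite Hessian. We do not know the best exponent in place of $1/6$, and we have not optimized the exponent $50$.
\end{remark}

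\noindent{\bf The hard instance.} Set
\begin{equation}\label{eq:params}
n=\lfloor d/4\rfloor,\quad j=\lceil\sqrt S\log d\rceil,\quad
T=\Big\lfloor\frac{(d^2/S)^{1/6}}{\log^4d}\Big\rfloor,\quad
p=\Big\lfloor\frac{d}{T\log^3d}\Big\rfloor,\quad
\eta=u\sqrt{\frac pd}\,\log d.
\end{equation}
Then $\sqrt d\ll j,p\ll d$ and $d^{-51}\le\eta\le d^{-50}$. Draw the following objects independently:
\begin{itemize}
\item an $(n+j)\times n$ Gaussian matrix $W$ and a Haar orthogonal matrix $U\in\R^{d\times d}$;
\item the projector $M$ onto a uniformly random subspace of dimension $d-n-p$;
\item Gaussian matrices $G,G',Z\in\R^{d\times d}$ and Gaussian vectors $y,g\in\R^d$;
\item a uniformly random unit vector $\theta\in\R^p$.
\end{itemize}
Let
\[
A=\frac1{2d}\,U(WW^T\oplus0)U^T,\qquad \Pi=\ker A\cap\ker M.
\]
Almost surely $\dim\Pi=p$. Given $A$, the subspace $\Pi$ is uniformly distributed inside $\ker A$. Let $\Theta\in\R^{d\times p}$ be an orthonormal basis of $\Pi$, chosen as a function of $\Pi$. Define
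\begin{align}
Y&=Z-P_\Pi Z(\Theta\theta)(\Theta\theta)^T+yg^T/\sqrt p,\label{eq:Y}\\
X&=A+d^{-30}(GA+AG')+d^{-40}M+\eta Y.\label{eq:X}
\end{align}

Each term of \eqref{eq:X} has its own role. The matrix $A$ has a large kernel, but null vectors are slow to compute. The second term masks the last two, except along null vectors of $A$. The third selects the small subspace $\Pi$ inside the kernel. The fourth places on $\Pi$ a linear system that is weak compared with the noise, so that it can be solved only by concentrating the queries on $\Pi$.

\begin{thm}[The instance and its solution]\label{thm:instance}
With probability $1-o(1)$ we have $X\in\mathcal X_u$. The angle between the lines spanned by $w^*$ and $\Theta\theta$ tends to $0$ in probability.
\end{thm}

\section{Analysis of the Hard Instance}\label{sec:analysis}
We divide the computation into $T$ phases of $q=\lfloor d/30\rfloor$ queries, and take a union bound over the state at the start of each phase. This device goes back to Borodin and Cook~\cite{BC}. The plan of forcing an algorithm to recompute many null vectors is due to~\cite{MSSV}, where a maximum of functions enforces it. Here it must be enforced by a single linear map.\\

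\noindent{\bf Few null vectors per phase.} Call $A$ \emph{regular} if its nonzero eigenvalues lie in $[\frac1{2d},\frac23]$. By Proposition~\ref{prop:facts}(a), this holds with probability $1-o(1)$.

\begin{thm}[Null vectors]\label{thm:null}
Consider any algorithm, with unlimited memory, that makes at most $n/2$ exact queries $v\mapsto Av$. With probability at least $1-2e^{-j^2}$, either $A$ is not regular, or the span of the queries contains no $2j$-dimensional subspace on which $\|Av\|\le d^{-3}\|v\|$.
\end{thm}

The failure probability is small enough for a union bound over $2^S$ states. The proof combines a determinant identity with the observation of Braverman, Hazan, Simchowitz and Woodworth~\cite{BHSW} that adaptive queries to a Wishart matrix leave a Wishart Schur complement.\\

\noindent{\bf Little information on $\Pi$.} For vectors $a_1,a_2,\ldots\in\R^p$, define the \emph{information gain}
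\[
\Gamma=\log\det\Big(I+\sum_ta_ta_t^T\Big).
\]
It grows only logarithmically when a direction is queried repeatedly.

\begin{thm}[Bounded memory limits the gain]\label{thm:gain}
Let an algorithm with $S$ bits make queries $v_1,\ldots,v_{Tq}$ to the matrix \eqref{eq:X}, and put $a_t=(\eta/u)\Theta^Tv_t$. Then $\Gamma\le Cp/\log d$ with probability $1-o(1)$.
\end{thm}

\noindent{\bf Solving requires information.} It remains to show that recovering $\theta$ needs a gain of order $p$. Query lower bounds for planted eigenvectors are known for exact products~\cite{SER}. We need one that allows far more than $p$ queries, each of them weak.

\begin{thm}[Recovery needs a large gain]\label{thm:inner}
Let $B=B_0(I-\theta\theta^T)$, where $B_0$ is $p\times p$ Gaussian and $\theta$ is an independent uniform unit vector. An algorithm with unlimited memory adaptively chooses finitely many $a_t\in\R^p$ and receives $(Ba_t+z_t,\ B^Ta_t+z_t')$, with fresh Gaussian $z_t,z'_t$. Suppose that always $\Gamma\le\ell$, where $1\le\ell\le p/800$. Then every output $\hat\theta$ with $\|\hat\theta\|\le1$ satisfies
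\[
\E\langle\hat\theta,\theta\rangle^2\le16\ell/p+2e^{-p}.
\]
\end{thm}

Theorem~\ref{thm:lower} follows from Theorems~\ref{thm:instance}, \ref{thm:gain} and~\ref{thm:inner}.

\appendix
\section{Appendix: Proof of Theorems}
In the lower bound proofs $d$ is large, and we fix the random seed of the algorithm.

\subsection{Proof of Theorem~\ref{thm:upper}}
\begin{proof}
Constants in this proof may depend on $\gamma$ and $\epsilon$. Since $J$ is skew-symmetric and $X\in\mathcal X_u$,
\begin{equation}\label{eq:res}
\|R_\lambda\|\le\min\Big(\frac1\lambda,\frac1\mu\Big),\qquad
\|R_\lambda\|_F^2\le2\sum_{i\ge1}\frac1{\lambda^2+i^2\mu^2}\le\frac{\pi}{\lambda\mu}.
\end{equation}
Let $\lambda_k=\lambda_0b^{-k}$, let $K$ be the first index with $\lambda_K\le\epsilon\mu/2$, and put $\rho=b^K$.

\emph{Step 1. The first solver.} If $\hat J$ is skew-symmetric and $\|\hat J-J\|\le\lambda_0/4$, then $r\mapsto(\lambda_0I+\hat J)^{-1}r$ is a $\frac14$-solver at $\lambda_0$, by the resolvent identity.

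For (a), take $\lambda_0=12u\sqrt d$ and form $\hat J$ by querying each coordinate vector a constant number of times. By Proposition~\ref{prop:facts}(a), the condition holds with probability $0.999$. Here $\rho\asymp d$.

For (b), take $\lambda_0=4$ and $\hat J=0$. Here $\rho\asymp\sqrt\kappa$. Since $d\mu\le\|X\|\le1$, we have $d=O(\rho)$ in both cases.

\emph{Step 2. Refinement.} Let $\epsilon'=1/(20b)$, with $b$ large enough that $\epsilon'\le\epsilon/2$. At level $k$, obtain $\widehat{Jx}$ by averaging
\[
t_k=\lceil C(d\mu/\lambda_k)\log\rho\rceil
\]
noisy products of $J$ with $x/\|x\|$ and rescaling. Each such product costs two queries. The error $\zeta$ has independent $N(0,u^2\|x\|^2/t_k)$ entries. By \eqref{eq:res}, the identity $u^2=d\mu^2$ and Gaussian concentration,
\[
\|R_{\lambda_k}\zeta\|\le\epsilon'\|x\|/10
\]
except with probability $\rho^{-4}$. Let $x^*=R_{\lambda_k}r$ and $e=\|x-x^*\|$. One step of \eqref{eq:refine} then gives a new error of at most
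\[
\tfrac14e+\tfrac54\|R_{\lambda_k}\zeta\|\le\tfrac12e+\tfrac18\epsilon'\|x^*\|.
\]
So $\lceil\log_2(2/\epsilon')\rceil$ steps give an $\epsilon'$-solver at $\lambda_k$.

\emph{Step 3. Descent.} With an exact solver, \eqref{eq:descent} is a $(1-1/b)$-contraction with fixed point $x^*=R_{\lambda_{k+1}}r$. With an $\epsilon'$-solver, the new error is at most $(1-1/b)e+\epsilon'(\|x^*\|+e)$. After $2b$ steps the relative error is at most $\exp(-1.9)+1/19<1/4$.

\emph{Step 4. Cost.} Apply the refined solver at $\lambda_K$ to $r=(0,y)$. We have
\[
\|R_{\lambda_K}r-R_0r\|=\lambda_K\|R_{\lambda_K}R_0r\|\le\tfrac\epsilon2\|w^*\|,\qquad \|R_{\lambda_K}r\|\le\|w^*\|,
\]
so the result has the required accuracy.

Choose $b$ so large that $2b\lceil\log_2(40b)\rceil\le b^{1+\gamma/2}$. There are then $O(b^{(1+\gamma/2)(K-k)})$ refinement steps at level $k$, and at most $\rho^2$ in total. For large $b$ they all succeed with probability $0.999$. Since $t_k=O(b^{k-K}\rho\log\rho)$, the number of queries is
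\[
O(d+\rho^{1+\gamma/2}\log\rho)=O(\rho^{1+\gamma}).
\]

The recursion stores $O(K)$ vectors, and in (a) the matrix $\hat J$. Normalize $\|y\|=1$, so that $\|w^*\|\ge1$. All stored vectors have norm $\kappa^{O(1)}$. Rounding them to absolute precision $\xi$ adds $\xi\kappa^{O(1)}$ to the error recursions of Steps 2 and 3. Additive errors grow by a factor $O(b)$ per level, hence by $\kappa^{O(1)}$ overall. So $O(\log\kappa)$ bits per entry suffice.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
The query budget is at most $Tq$, so we may assume exactly $Tq$ queries. Put $B_0=\Theta^TZ\Theta$ and $B=B_0(I-\theta\theta^T)$. Condition on $A,M,G,G',y,g$ and $Z-P_\Pi ZP_\Pi$. Then $(B_0,\theta)$ has the law in Theorem~\ref{thm:inner}, and $X$ equals a known matrix plus $\eta\Theta B\Theta^T$. A query $v$ to $X$ can therefore be simulated by the query $a=(\eta/u)\Theta^Tv$ to $B$.

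Let $\ell=p/\sqrt{\log d}$. Stop the simulation, with output $0$, before any query that would make $\Gamma>\ell$. By Theorem~\ref{thm:gain}, this happens with probability $o(1)$. Otherwise output $\hat\theta=\Theta^T\hat w/\|\hat w\|$, or $0$ if $\hat w=0$. Theorem~\ref{thm:inner} gives $\E\langle\hat\theta,\theta\rangle^2=o(1)$.

If $\|\hat w-w^*\|\le\frac12\|w^*\|$, the angle between $\hat w$ and $w^*$ is at most $\pi/6$. By Theorem~\ref{thm:instance}, this implies $\langle\hat\theta,\theta\rangle^2\ge1/2$, outside an event of probability $o(1)$. So the success probability is $o(1)$. It remains $o(1)$ after conditioning on $X\in\mathcal X_u$, an event of probability $1-o(1)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:instance}}
\begin{proof}
With probability $1-o(1)$, the matrix $A$ is regular, $\|G\|,\|G'\|\le3\sqrt d$ and $\|Y\|\le d$. Then $\|X\|\le1$.

\emph{Step 1. The gap above $\Pi$.} The ranges of $A$ and $M$ are independent uniform subspaces. We may realize them as the column spans of $W_1$ and $W_2$, where $W_0=(W_1\ W_2)$ is $d\times(d-p)$ Gaussian. Then
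\[
A+d^{-40}M\succeq\frac{d^{-40}}{2d}\,\frac{W_0W_0^T}{\|W_0\|^2},
\]
and both sides have kernel $\Pi$. Since $p\gg\sqrt d$, Proposition~\ref{prop:facts}(a) puts the singular values of $W_0$ in $[1,3\sqrt d]$ with probability $1-o(1)$. So $A+d^{-40}M\succeq d^{-43}P_{\Pi^\perp}$.

\emph{Step 2. The block on $\Pi$.} Put $\tilde y=\Theta^Ty$, $\tilde g=\Theta^Tg$ and $h=\tilde g/\sqrt p-\theta$. The matrix
\[
\tilde B=\Theta^TZ\Theta(I-\theta\theta^T)+\tilde y\theta^T
\]
is Gaussian and independent of $(\theta,\tilde g)$. Multiplying out shows that $Y_\Pi:=\Theta^TY\Theta=\tilde B(I+\theta h^T)$. Hence
\begin{equation}\label{eq:block}
Y_\Pi^{-1}=\tilde B^{-1}-\frac{\sqrt p}{\langle\tilde g,\theta\rangle}\,\theta h^T\tilde B^{-1},\qquad
Y_\Pi^{-1}\tilde y=\frac{\sqrt p}{\langle\tilde g,\theta\rangle}\,\theta.
\end{equation}
Given $h$, the norm $\|h^T\tilde B^{-1}\|$ is distributed as $\|h\|/|N(0,1)|$. So the rank-one term in \eqref{eq:block} has norm $O_P(\sqrt p)$. By Proposition~\ref{prop:facts}(b) and interlacing, the $i$-th \emph{largest} singular value of $Y_\Pi^{-1}$ is at most $O_P(\sqrt p)/i$, uniformly in $i$.

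\emph{Step 3. The full inverse.} Expanding the product shows that
\[
X=(I+d^{-30}G)\big(A+d^{-40}M+\eta Y'\big)(I+d^{-30}G'),\qquad \eta\|Y'-Y\|=O(d^{-59}).
\]
In particular $\|Y'-Y\|=O(d^{-8})$. Write the middle factor in blocks along $\Pi^\perp\oplus\Pi$. By Step 1, the inverse of its first diagonal block has norm at most $2d^{43}$. Its off-diagonal blocks have norm $O(\eta d)$. Its Schur complement on $\Pi$ is therefore $\eta(Y_\Pi+O(d^{-5}))$. The block inversion formula gives
\[
\eta X^{-1}=\Theta Y_\Pi^{-1}\Theta^T+O_P(d^{-4})
\]
in operator norm. By Step 2, uniformly in $1\le i\le d$,
\[
s_i(X)\ge\frac{i\eta}{O_P(\sqrt p)}=\frac{i\mu\log d}{O_P(1)}.
\]
So $X\in\mathcal X_u$ with probability $1-o(1)$. Finally, \eqref{eq:block} gives $\eta w^*=\sqrt p\,\Theta\theta/\langle\tilde g,\theta\rangle+O_P(d^{-3})$, which proves the claim about the angle.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:null}}
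\begin{proof}
Let $\pi v$ denote the first $n+j$ coordinates of $U^Tv$. Given $U$, a query $v$ to $A$ is simulated by the query $\pi v$ to $WW^T$. After orthonormalizing and padding, we may assume that exactly $m=\lfloor n/2\rfloor$ orthonormal queries are made to $WW^T$. Let $V$ be their span.

\emph{Step 1. A determinant identity.} Choose orthonormal bases in which the queries are the first $m$ coordinate vectors and
\[
W=\begin{pmatrix}L&0\\ *&W'\end{pmatrix},\qquad L\in\R^{m\times m}.
\]
Let $\Psi$ and $\Psi'$ be orthonormal bases of $\ker W^T$ and $\{0\}\oplus\ker W'^T$. Each has $j$ columns. Computing the squared determinant of the square matrix $(W\ \Psi')$ in two ways gives
\begin{equation}\label{eq:det}
D:=\det(\Psi^T\Psi')^2=\frac{\det(LL^T)\,\det(W'^TW')}{\det(W^TW)}.
\end{equation}

\emph{Step 2. The lower tail of $D$.} In a Wishart matrix with $k$ degrees of freedom, the first diagonal entry is $\chi^2_k$. Its Schur complement is Wishart with $k-1$ degrees of freedom, and is independent of the first column. By rotation invariance and induction, the same holds for adaptively chosen queries~\cite{BHSW}. Here $\det(LL^T)$ is the product of the $m$ pivots, and $W'W'^T$ is the last Schur complement.

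It follows that each determinant on the right of \eqref{eq:det} is distributed as a product of independent $\chi^2_k$ variables. The ranges of $k$ are
\[
\begin{array}{ll}
n-m<k\le n&\text{for }\det(LL^T),\\
j<k\le n+j-m&\text{for }\det(W'^TW'),\\
j<k\le n+j&\text{for }\det(W^TW).
\end{array}
\]
Replacing each $\chi^2_k$ by $k$ turns $1/D$ into $\prod_{i=0}^{m-1}\frac{n+j-i}{n-i}\le e^j$.

The function $t\mapsto\log\E(\chi_k^2/k)^t$ vanishes at $0$ and $1$, and its second derivative is at most $C/k$ for $|t|\le k/4$. It is therefore at most $Ct^2/k$ for $1\le|t|\le k/4$. H\"older's inequality, applied to the three determinants, gives
\[
\E D^{-t}\le\exp(jt+Ct^2\log d),\qquad 1\le t\le j/12.
\]
Take $t=cj$ with $c$ small. By Markov's inequality, for large $d$,
\begin{equation}\label{eq:tail}
\Pr(D\le d^{-2j})\le e^{-j^2}.
\end{equation}

\emph{Step 3. Null vectors make $D$ small.} Fix a regular $A$ for which the span of the queries contains a $2j$-dimensional subspace $F$ as in the theorem. The queries, and hence $F$, can be taken to be functions of $A$. For $v\in F$, the component of $v$ in the range of $A$ has norm at most $2d^{-2}\|v\|$. So projection onto $\ker A$ is nearly an isometry on $F$.

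Given $A$, the subspace $K_W=U(\ker W^T\oplus0)$ is a uniform $j$-dimensional subspace of $\ker A$. Realize it as the span of a Gaussian matrix and apply Proposition~\ref{prop:facts}(a). With conditional probability at least $1/2$, the projection $F\to K_W$ has all $j$ singular values at least $c\sqrt{j/d}\ge d^{-1/2}$.

On this event, every unit vector of $K_W$ is the projection of some $v\in F$ with $\|v\|\le\sqrt d$. The vector $\pi v\in V$ is then within $2d^{-3/2}\le1/d$ of the corresponding unit vector of $\ker W^T$. The columns of $\Psi'$ are orthogonal to $V$, so $\|\Psi^T\Psi'\|\le1/d$ and $D\le d^{-2j}$. By \eqref{eq:tail}, such matrices $A$ have probability at most $2e^{-j^2}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gain}}
\begin{proof}
For one phase, let $E$ be the span of its queries. Let $F\subseteq E$ be spanned by the right singular vectors of $A|_E$ with singular values at most $d^{-3}$, and let $E'$ be the orthogonal complement of $F$ in $E$.

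\emph{Step 1. With probability $1-o(1)$, every phase has $\dim F<2j$.}

Round the rank-one matrix $P_\Pi Z(\Theta\theta)(\Theta\theta)^T$ in \eqref{eq:Y} to a $d^{-2}$-net of size $e^{Cd\log d}$. This is possible when $\|Z\|\le d$, and it changes $X$ by at most $ud^{-2}$. Given all the matrices, the relative entropy between the original and the rounded runs is at most $Tq\,d^{-4}=o(1)$. So it suffices to treat the rounded run.

Fix a phase, a starting state and a point of the net. The remaining ingredients $G,G',M,Z,y,g$ and the noise of the phase are independent of $A$. Each query $v$ can be answered with three exact queries to $A$, namely $v$, $G'v$ and $G^Tv$. Since $3q\le n/2$, Theorem~\ref{thm:null} applies. By a union bound, the probability that $A$ is regular and some phase has $\dim F\ge2j$ is at most
\[
T\,2^Se^{Cd\log d}\cdot2e^{-j^2}=o(1).
\]

\emph{Step 2. Such a phase could have come from a small family of oracles.}

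Fix a regular $A$ and fix $y$. Write
\[
X=A+d^{-30}(GA+AG')+d^{-40}H,\qquad H=M+d^{40}\eta Y.
\]
The pair $(H,\Pi)$ is independent of $(G,G')$. Also $\|H\|\le2$ whenever $\|Y\|\le d$.

Run the phase from a fixed state $s$ with a fixed matrix $H$. Let $f_s(\tau\mid H)$ be the density of its list of answers $\tau$, averaged over $G$ and $G'$. The list $\tau$ determines the queries. Thus $f_s(\tau\mid H)$ is a constant times an integral, over $(G,G')$, of the standard Gaussian density at $(G,G',\mathbf z)$, where $\mathbf z$ is the list of noise vectors that produces $\tau$. Let $f_s^\circ(\tau\mid H)$ be the same integral restricted to the region where $(G,G',\mathbf z)$ has Euclidean norm at most $2d$. This vector has dimension at most $3d^2$, so the restriction fails with probability at most $e^{-cd^2}$.

Let $\mathcal N$ be a $d^{-20}$-net of the matrices of rank at most $4j$ and norm at most $4$. By Proposition~\ref{prop:facts}(d), we may take $\log|\mathcal N|\le Cdj\log d$. We claim that if $\|H\|\le2$ and $\tau$ has $\dim F<2j$, then
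\begin{equation}\label{eq:dom}
f_s^\circ(\tau\mid H)\le2\sum_{H'\in\mathcal N}f_s(\tau\mid H').
\end{equation}

Choose $H'\in\mathcal N$ within $d^{-20}$ of $H-P_{F^\perp}HP_{F^\perp}$, and put $R=H-H'$. Then $\|R\|\le3$ and $\|RP_F\|,\|P_FR\|\le d^{-20}$. Let $\Omega$ be the pseudo-inverse of $AP_{E'}$, so that $\|\Omega\|\le d^3$, and put $N=I-\Omega A$. Since $AF$ is orthogonal to $AE'$, we have $Nv=P_Fv$ for all $v\in E$. Moreover,
\[
R=(N^TR\Omega)A+A(\Omega^TR)+N^TRN.
\]
Now make the replacements
\[
H\to H',\qquad G\to G+d^{-10}N^TR\Omega,\qquad G'\to G'+d^{-10}\Omega^TR.
\]
They change $X$ by $-d^{-40}N^TRN$. For each query $v\in E$, both $N^TRNv$ and $N^TR^TNv$ have norm at most $2d^{-17}$. So $\tau$ is reproduced after changing each noise vector by at most $2d^{-57}/u=2d^{-7}$.

Altogether, $(G,G',\mathbf z)$ is translated by a vector of Euclidean norm at most $d^{-3}$. For fixed $\tau$ and $H$, this vector does not depend on $(G,G')$. On the ball of radius $2d$, such a translation changes the Gaussian density by a factor of at most $2$. This proves \eqref{eq:dom}.

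\emph{Step 3. The queries have little mass on $\Pi$, apart from a few directions.}

Let $\mathcal I=(\eta/u)^2\sum v_tv_t^T$, summed over the phase. Its trace is at most $Q:=p\log^2d$. Put $r=\lfloor p/(T\log^2d)\rfloor$. Remove from $\mathcal I$ the $r$ largest terms of its spectral decomposition, and call the remainder $\mathcal I'$. Then $\|\mathcal I'\|\le Q/r$. Call the pair $(\tau,\Pi)$ \emph{bad} if
\[
\tr(P_\Pi\mathcal I')>\frac{4Qp}{d}+C_1\frac Qr\,j\log d.
\]

Fix $\tau$, and draw $\Pi$ uniformly inside $\ker A$, which has dimension at least $d/2$. The quantity $\tr(P_\Pi\mathcal I')^{1/2}$ has mean at most $\sqrt{2Qp/d}$. It is $\sqrt{Q/r}$-Lipschitz in the rotation of $\ker A$ that generates $\Pi$. By Proposition~\ref{prop:facts}(c), the pair is bad with probability at most $\beta:=C\exp(-cC_1dj\log d)$.

The actual phase coincides with the run from one of the $2^S$ states. By \eqref{eq:dom}, the probability that it is bad while satisfying the restrictions of Step 2 is at most
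\[
2\sum_s\sum_{H'\in\mathcal N}\int f_s(\tau\mid H')\,\Pr_\Pi\big((\tau,\Pi)\text{ is bad}\big)\,d\tau\le2^{S+1}|\mathcal N|\beta.
\]
Since $S\le dj$, this is at most $e^{-d}$ when $C_1$ is a large constant. Together with Step 1, it shows that no phase is bad, with probability $1-o(1)$.

\emph{Step 4. Summing over the phases.}

If no phase is bad, then $\sum_ta_ta_t^T=\mathcal I_1+\mathcal I_2$ with both terms positive semidefinite. The first has rank at most $Tr$ and norm at most $TQ\le d$. The second has trace at most $CTQ(p/d+j\log d/r)$. Therefore
\[
\Gamma\le\log\det(I+\mathcal I_1)+\tr\mathcal I_2\le Tr\log(1+d)+\frac{CTp^2\log^2d}{d}+CT^2j\log^5d.
\]
The first two terms are $O(p/\log d)$ by the choices of $r$ and $p$. By \eqref{eq:params} we have $T^3j\le2d/\log^{11}d$, so the third is $O(p/\log^3d)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:inner}}
\begin{proof}
Append $\hat\theta$ as a final query. The gain is now at most $\ell':=2\ell\le p/400$. Also reveal $a_s^TBa_t$ plus fresh $N(0,1)$ noise, for every ordered pair of queries made so far. The algorithm ignores these extra observations, but they simplify the posterior. Let $\tau_t$ be everything revealed by time $t$, and define
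\[
\Sigma_t=\Big(I+\sum_{s\le t}a_sa_s^T\Big)^{-1},\qquad \rho_t=\theta^T\Sigma_t\theta.
\]
Then $\rho_0=1$. At the final time $\Sigma\preceq(I+\hat\theta\hat\theta^T)^{-1}$, so
\begin{equation}\label{eq:final}
1-\rho_{\rm final}\ge\tfrac12\langle\hat\theta,\theta\rangle^2.
\end{equation}
We bound the expected decrease of $\rho_t$.

\emph{Step 1. The posterior of $\theta$.} Consider first the reference model in which $B$ is Gaussian, and let $f_0$ be the density of $\tau_t$ in that model. The posterior of $B$ is then normal, with some mean $\bar B_t$ and with covariance $\Sigma_t\otimes\Sigma_t$. Adaptivity does not affect this, because the queries are functions of earlier observations. For a fixed unit vector $\theta$, the posterior law of $B\theta$ is $N(\bar B_t\theta,\rho_t\Sigma_t)$.

Given $\theta$, the true model is the reference model conditioned on $B\theta=0$. By Bayes' rule,
\begin{equation}\label{eq:lr}
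\frac{f(\tau_t\mid\theta)}{f_0(\tau_t)}=(\det\Sigma_t)^{-1/2}\rho_t^{-p/2}\exp\Big(-\frac{\|\Sigma_t^{-1/2}\bar B_t\theta\|^2}{2\rho_t}\Big).
\end{equation}
Put $\phi_t=\Sigma_t^{1/2}\theta/\sqrt{\rho_t}$ and $\hat B_t=\Sigma_t^{-1/2}\bar B_t\Sigma_t^{-1/2}$. The map $\theta\mapsto\phi_t$ of the unit sphere has Jacobian $(\det\Sigma_t)^{1/2}\rho_t^{-p/2}$. So in the true model, given $\tau_t$, the unit vector $\phi_t$ has density proportional to
\begin{equation}\label{eq:bingham}
\exp\big(-\tfrac12\|\hat B_t\phi\|^2\big).
\end{equation}

\emph{Step 2. Half of the singular values of $\hat B_t$ are small.} Let $f$ be the true marginal density of $\tau_t$. Both $\det\Sigma_t$ and $\rho_t$ are at least $e^{-\ell'}$, so \eqref{eq:lr} gives $f/f_0\le e^{p\ell'}$.

Let $f_2$ be the density of $\tau_t$ when $B$ has independent $N(0,2)$ entries. Let $\sigma_k\in(0,1]$ be the eigenvalues of $\Sigma_t\otimes\Sigma_t$, and let $m_k$ be the corresponding coordinates of $\bar B_t$. Averaging the ratio of the two priors over the reference posterior gives
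\[
\frac{f_2}{f_0}=\prod_k(2-\sigma_k)^{-1/2}\exp\Big(\frac{m_k^2}{2(2-\sigma_k)}\Big)\ge\exp\big(\tfrac14\|\bar B_t\|_F^2-p\ell'\big).
\]
Here we used $\sum_k(1-\sigma_k)\le2p\tr(I-\Sigma_t)\le2p\ell'$.

In the true model, $f_2/f$ is a nonnegative martingale starting at $1$. With probability at least $1-e^{-p}$ it never exceeds $e^p$, and then, for all $t$,
\begin{equation}\label{eq:good}
\|\bar B_t\|_F^2\le8p\ell'+4p\le12p\ell'.
\end{equation}

Suppose \eqref{eq:good} holds at time $t$. At most $1.5\ell'$ eigenvalues of $\Sigma_t$ are below $1/2$. In an eigenbasis of $\Sigma_t$, set the corresponding rows and columns of $\hat B_t$ to zero. This is a change of rank at most $3\ell'$, and what remains has squared Frobenius norm at most $48p\ell'$. So at most $3\ell'+192\ell'\le p/2$ eigenvalues of $\hat B_t^T\hat B_t$ exceed $p/4$.

\emph{Step 3. The vector $\phi_t$ has no preferred direction.} Still assuming \eqref{eq:good}, use an eigenbasis of $\hat B_t^T\hat B_t$, with eigenvalues $b_i\ge0$. Under \eqref{eq:bingham}, integrate the function $\phi_i\phi_k$ by parts along rotations of the $(i,k)$ plane. This gives
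\[
\E\phi_i^2-\E\phi_k^2=(b_k-b_i)\,\E\phi_i^2\phi_k^2.
\]
Sum over the indices $k$ with $b_k\le p/4$, of which there are at least $p/2$. We get $\frac p2\E\phi_i^2-1\le\frac p4\E\phi_i^2$. The off-diagonal second moments vanish by symmetry. Hence
\begin{equation}\label{eq:iso}
\E[\phi_t\phi_t^T\mid\tau_t]\preceq\frac4p\,I.
\end{equation}

\emph{Step 4. The potential.} Let $a=a_{t+1}$, which is a function of $\tau_t$. The Sherman--Morrison formula gives
\[
\rho_t-\rho_{t+1}=\rho_t\,\frac{\langle\Sigma_t^{1/2}a,\phi_t\rangle^2}{1+a^T\Sigma_ta}.
\]
If \eqref{eq:good} holds at time $t$, then $\rho_t\le1$ and \eqref{eq:iso} imply
\[
\E[\rho_t-\rho_{t+1}\mid\tau_t]\le\frac4p\log(1+a^T\Sigma_ta)=\frac4p\log\frac{\det\Sigma_t}{\det\Sigma_{t+1}}.
\]
Sum up to the first failure of \eqref{eq:good}. A failure has probability at most $e^{-p}$, and the remaining decrease is at most $1$. Thus $\E(1-\rho_{\rm final})\le4\ell'/p+e^{-p}$, and \eqref{eq:final} completes the proof.
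\end{proof}

\end{document}
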